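# Hardness of Itakura–Saito and Maximum Likelihood Fitting of Moving-Average Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Minimizing the Itakura–Saito distance over the cone of nonnegative trigonometric polynomials is a convex problem when the variable is the first argument. We show that it is NP-hard when the variable is the second argument and the degree is part of the input. This is Whittle's method for fitting a scalar moving-average model. NP-hardness also holds for conditional and unconditional least squares, and for the exact Gaussian likelihood with known innovation variance. For unknown variance we prove a lower bound under the exponential time hypothesis: for every fixed $0<\gamma<1$, the exact log-likelihood of $n$ samples cannot be maximized within $n^{1-\gamma}/2$ in time $\exp(O(\log^{3-\gamma}n))$. The same bound holds for the Whittle likelihood, and for that criterion the exponent 3 is optimal. All the results concern worst-case data.**

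## I. Introduction

The spectra of moving-average (MA) processes of order $q$ form the convex cone $K_q$ of nonnegative cosine polynomials $F_v=v_0+2\sum_{k=1}^q v_k\cos k\omega$. Two spectra are often compared in the Itakura–Saito distance
$$d(x,v)=\Big\langle \frac{F_x}{F_v}-\log\frac{F_x}{F_v}-1\Big\rangle ,$$
where $\langle\cdot\rangle$ denotes the mean over the unit circle $z=e^{\mathrm j\omega}$. Chao and Vandenberghe [1] reduced the generalized projection in the variable $x$ to a scalar convex problem that is solved with Toeplitz equations. The distance was originally introduced for minimization in the other variable [2], [3]. There $F_x$ is a periodogram, and the minimizer $v\in K_q$ is an approximate maximum likelihood estimate. This paper studies the complexity of that problem and of its finite-sample counterparts.

Let $y=(y_0,\dots,y_{n-1})$ be a nonzero data record and $Y(z)=\sum_t y_tz^t$. Let $\mathcal B_q$ be the set of real polynomials $B(z)=1+b_1z+\dots+b_qz^q$ without zeros in $|z|\le1$, and let $\Sigma(B)$ be the $n\times n$ Toeplitz matrix with symbol $|B|^2$. The classical criteria [2], [4] are
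$$J_{\rm W}(B)=\big\langle |Y/B|^2\big\rangle,\qquad J_{\rm C}(B)=\sum_{t=0}^{n-1}e_t^2,\qquad J_{\rm U}(B)=y^T\Sigma(B)^{-1}y,$$
where $e_t$ are the Taylor coefficients of $Y/B$. They are the Whittle, the conditional least squares (prediction error), and the unconditional least squares criteria. If $F_x=|Y|^2$ and $F_v=\sigma^2|B|^2$, then
$$\min_\sigma d(x,v)=\log J_{\rm W}(B)-\langle\log F_x\rangle ,$$
so minimizing $d(x,\cdot)$ amounts to minimizing $J_{\rm W}$. Up to a constant, twice the negative exact Gaussian log-likelihood is
$$\mathcal L_1(B)=J_{\rm U}(B)+\log\det\Sigma(B)$$
if the innovation variance is known to be one, and
$$\mathcal L(B)=n\log J_{\rm U}(B)+\log\det\Sigma(B)$$
if it is optimized.

**Theorem 1.** *Let $J$ be one of $J_{\rm W},J_{\rm C},J_{\rm U},\mathcal L_1$. Given an integer record $y$, an order $q<n$, and a rational number $\theta$, it is NP-hard to decide whether $\inf_{\mathcal B_q}J\le\theta$.*

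The proof of Theorem 1 uses exponentially small relative gaps. The second result covers $\mathcal L$ and allows errors much larger than the differences that matter in a likelihood ratio test. It assumes the exponential time hypothesis (ETH) [5], which implies that 3-SAT with $N$ variables has no deterministic algorithm with running time $2^{o(N)}$.

**Theorem 2.** *Assume ETH and fix $0<\gamma<1$. Let $J$ be one of $\mathcal L$, $n\log J_{\rm W}$, $n\log J_{\rm C}$, $n\log J_{\rm U}$. No deterministic algorithm with running time $\exp(O(\log^{3-\gamma}n))$ always finds $B\in\mathcal B_q$ with*
$$J(B)\le\inf_{\mathcal B_q}J+n^{1-\gamma}.$$
*This is true even if $q\le n^\gamma$ and the samples are integers of $O(\log n)$ bits.*

Both theorems remain true if $\mathcal B_q$ is replaced by any subset that contains the models with $\|B-1\|_\infty\le1/2$. The difficulty is therefore not caused by zeros close to the unit circle. The theorems also apply to ARMA fitting with prescribed orders, which contains MA fitting. The Appendix shows that $J_{\rm W}$ can be minimized within a factor $1+\epsilon$ in time $\exp(O(\log^3(2q/\epsilon)))$ times a polynomial in the input size. For the Itakura–Saito problem, the exponent 3 in Theorem 2 is thus optimal.

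The limiting ARMA likelihood has no false local maxima when the model is correctly specified [6]. In finite samples it often has several, and standard software can miss the best one [7]. Critical points are counted in [8], and a global algebraic method for least squares fitting is given in [9]. The convex methods of [10]–[12] optimize modified criteria. We know of no earlier hardness theorem for the scalar MA criteria above. The closest result we know concerns scalar rational approximation in the $H_\infty$ norm [13].

Several ingredients have precedents. The antisymmetric part of $B$ in Section II is the one used in the split Levinson algorithm [14]. Subset sum was encoded in polynomial interpolation in [15]. Independent choices on separated bumps are a known source of instability in phase retrieval [16]. Section V and the Appendix draw on multipole expansions [17] and on the analogy with quasi-polynomial problems in the hyperbolic plane [18].

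Section II exhibits a record with a continuum of optimal models and computes the effect of perturbing it. Section III uses this to turn quartic problems over cosine polynomials into MA fitting problems. Section IV encodes binary equations in such quartic problems and proves Theorem 1. Section V compresses the encoding and proves Theorem 2.

## II. A flat family of optimal models

We write $\mathcal C_m$ for the real cosine polynomials of degree at most $m$. For $f\in\mathcal C_m$, the Cauchy–Schwarz inequality gives
$$\|f\|_\infty^2\le(2m+1)\langle f^2\rangle. \tag{1}$$
In Sections II and III we take $M=16m$ and $q=17m$. The letters $c,c_1,c_2,c_3$ denote absolute constants.

### A. The record with two nonzero samples

For $B\in\mathcal B_q$, put $b_k=0$ for $k>q$ and define
$$E=\frac{1-z^{2M}}{B},\qquad \Theta=\frac{z^{2M}B(1/z)}{B(z)},\qquad R=\sum_{k=1}^{2M-1}(b_k-b_{2M-k})z^k .$$
Let $\eta=\langle|R/B|^2\rangle^{1/2}$. Comparing numerators gives
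$$E=1-\Theta-R/B. \tag{2}$$
The function $\Theta$ is analytic in the disk and has modulus one on the circle. Both $\Theta$ and $R/B$ vanish at the origin. Moreover, $(R/B)\bar\Theta=z^{-2M}R/\bar B$ contains only negative powers of $z$. The three terms in (2) are therefore orthogonal, and
$$\langle|E|^2\rangle=2+\eta^2. \tag{3}$$
Hence every $B\in\mathcal B_q$ with $R=0$ minimizes $J_{\rm W}$ for the record $(1,0,\dots,0,-1)$.

With each $B$ we associate
$$g=-b_M-2\sum_{k=1}^m b_{M+k}\cos k\omega\in\mathcal C_m,\qquad B_g=1-z^Mg .$$
The polynomial $B-B_g$ consists of the terms of $R$ of degree less than $M$. Conversely, every $g\in\mathcal C_m$ with $\|g\|_\infty<1$ gives a model $B_g\in\mathcal B_q$ with $\eta=0$.

### B. Perturbations

For $w_0,\dots,w_{10}\in\mathcal C_{4m}$, let $\|w\|=\sum_k\|w_k\|_\infty$ and
$$V=\sum_{k=0}^{10}w_k\,\frac{\sin(k+1)M\omega}{\sin M\omega},\qquad p(g)=\sum_{k=0}^{10}\langle w_kg^k\rangle . \tag{4}$$
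Note that $\|V\|_\infty\le11\|w\|$.

**Lemma 1.** *There is a constant $c$ such that $\eta\le q^{-c}$ implies*
$$\|B-B_g\|_\infty\le q^c\eta,\qquad \big|\langle V|E|^2\rangle-2p(g)\big|\le q^c\|w\|\eta .$$

*Proof.* We first bound $B$. Put $\tau=1/(2\pi q)$ and suppose $\|B\|_\infty\ge8/\tau$. By Bernstein's inequality, $|B|\ge4/\tau$ on an arc of normalized measure $\tau$. On this arc $|E|\le\tau/2$. Since $\langle\Theta^k\rangle=0$ for $k\ge1$, the values of $\Theta$ are uniformly distributed on the circle. The set where $|1-\Theta|<\tau$ therefore has measure at most $\tau/2$. Now (2) gives $\eta^2\ge\tau^3/8$, which is false if $c$ is large. Thus $\|B\|_\infty=O(q)$, and the coefficients of $B-B_g$ have $\ell_1$ norm $O(q^{3/2}\eta)$. This proves the first inequality.

From (2),
$$|E|^2-2\operatorname{Re}E=|R/B|^2+2\operatorname{Re}(\bar\Theta R/B).$$
Hence $\langle V|E|^2\rangle=2\langle VE\rangle+O(\|w\|\eta)$. Since $V(1-z^{2M})=\sum_kw_k(z^{-kM}-z^{(k+2)M})$, we have
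$$\langle VE\rangle=\sum_k\langle w_kz^{-kM}/B\rangle. \tag{5}$$
The right-hand side depends only on the power series of $1/B$ modulo $z^{11M}$.

We use the $\ell_1$ norm on these truncated series, which is submultiplicative. By (3), the series $1/B=E/(1-z^{2M})$ has norm $O(q^{1/2})$. The identity
$$\frac1{B_g}=\frac1B\Big(1-\frac{B-B_g}{B}\Big)^{-1}$$
then shows that $1/B_g-1/B$ has norm $O(q^{5/2}\eta)$.

It remains to substitute the formal series $1/B_g=\sum_lz^{lM}g^l$ in (5). For $l\ne k$, the degree of $w_kg^l$ is at most $(4+l)m<|l-k|M$, so the term has mean zero. The terms with $l=k$ sum to $p(g)$. ∎

### C. Confinement

The flat family reaches the boundary of $\mathcal B_q$, where the finite-sample criteria differ from $J_{\rm W}$. We exclude this region with a penalty of order ten. Let $V_*=\sin(11M\omega)/\sin(M\omega)$, which corresponds in (4) to $p(g)=\langle g^{10}\rangle$.

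**Lemma 2.** *There are constants $c_1,c_2$ such that, with $\kappa=q^{-c_1}$, the function $J_*(B)=\langle(1+\kappa V_*)|E|^2\rangle$ satisfies $J_*(B)\ge2+\eta^2/2$ on $\mathcal B_q$. If $\|B-1\|_\infty\ge1/2$, then also $J_*(B)\ge2+q^{-c_2}$.*

*Proof.* If $\eta\ge q^{-c-10}$, both claims follow from $J_*\ge(1-11\kappa)(2+\eta^2)$ when $c_1$ is large. Assume $\eta<q^{-c-10}$. By (1), $\langle g^{10}\rangle\ge\|g\|_\infty^{10}/q$.

If $\|B-1\|_\infty\ge1/2$, Lemma 1 gives $\|g\|_\infty\ge1/4$ and then $J_*\ge2+\eta^2+\kappa4^{-10}/q$.

If $\|B-1\|_\infty<1/2$, let $a=\max\{\|B-1\|_\infty,\|g\|_\infty\}$, so that $a\le3/4$. In
$$\langle V_*|E|^2\rangle=2\big\langle(\cos10M\omega-\cos12M\omega)/|B|^2\big\rangle,$$
expand $1/|B|^2=\sum_{i,j}(1-B)^i(1-\bar B)^j$. Terms with $i+j\le9$ contribute nothing, because $9q<10M$. Replacing $B$ by $B_g$ therefore changes the mean by
$$O(a^9q^c\eta)=O\big(q^c\eta\|g\|_\infty^5+q^{2c}\eta^2\big).$$
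At $B_g$ the mean is $2\langle g^{10}\rangle$, by Lemma 1. Thus
$$J_*\ge2+\eta^2+\frac{2\kappa}q\|g\|_\infty^{10}-O\big(\kappa q^c\eta\|g\|_\infty^5+\kappa q^{2c}\eta^2\big).$$
For large $c_1$ this is at least $2+\eta^2/2$, by the arithmetic–geometric mean inequality. ∎

## III. From quartic problems to data records

A *quartic problem of size $(m,L)$*, where $m\le2^L$, is a functional
$$p(g)=\sum_{k=0}^4\langle w_kg^k\rangle,\qquad g\in\mathcal C_m,$$
with $w_k\in\mathcal C_{4m}$ and $\|w_k\|_\infty\le2^L$. We require that the coefficients of $w_k$ can be computed in time polynomial in $m$, $L$, and the number of bits requested. The problem is *positive* if $p(g)\le1$ for some $g$ with $\|g\|_\infty\le2^L$. It is *negative* if $p\ge2$ everywhere.

**Proposition 1.** *For a quartic problem of size $(m,L)$ there are explicit numbers $\Delta$ and $n_0$, with $2^{-O(L)}\le\Delta\le2^{-L}$ and $n_0=\operatorname{poly}(m,L)$, that have the following property. For every $n\ge n_0$ one can compute, in time $\operatorname{poly}(n)$, a record of $n$ dyadic numbers of $O(L)$ bits such that, for $q=17m$:*

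- *if the problem is positive, some $B\in\mathcal B_q$ with $\|B-1\|_\infty\le1/2$ has $J_{\rm W}(B)\le2+5\Delta$;*
- *if it is negative, every $B\in\mathcal B_q$ has $J_{\rm U}(B)\ge2+7\Delta$.*

We prove this after comparing the criteria.

### A. Comparison of the criteria

We have $\Sigma(B)=G_0G_0^T+G_1G_1^T$, where $[G_0\ G_1]$ is the $n\times(n+q)$ convolution matrix of $B$ and $G_1$ is unit lower triangular. The value $J_{\rm U}$ is the least squared norm of a solution of $[G_0\ G_1]e=y$. Setting the first $q$ entries of $e$ to zero gives $J_{\rm C}$. Therefore
$$J_{\rm U}\le J_{\rm C}\le J_{\rm W}. \tag{6}$$
Also $\det\Sigma=\det(I_q+G_0^TG_1^{-T}G_1^{-1}G_0)$, and $\|G_1^{-1}G_0\|\le\|1/B\|_\infty\|B\|_\infty$. Hence
$$\log\det\Sigma(B)\ge0,\qquad\text{and}\quad \log\det\Sigma(B)\le3q\ \text{ if }\|B-1\|_\infty\le1/2 . \tag{7}$$

Write $B=\prod_i(1-a_iz)$ and let $\lambda=1-\delta\in(0,1)$. The formula $|1-se^{\mathrm j\omega}|^2=(1-s)^2+4s\sin^2(\omega/2)$ shows that $B_\lambda(z)=B(\lambda z)$ satisfies
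$$|B_\lambda|^2\ge\lambda^q|B|^2,\qquad\text{and so}\quad J_{\rm U}(B)\ge\lambda^qJ_{\rm U}(B_\lambda). \tag{8}$$

Finally, suppose that all $|a_i|\le1-\delta$ and that $y$ begins and ends with $P$ zeros. Completing the square gives
$$J_{\rm W}-J_{\rm U}=\min_{\deg U<n}\big\langle|B|^2\,\big|U-Y/|B|^2\big|^2\big\rangle .$$
By Cauchy's estimate, the $t$th Fourier coefficient of $1/|B|^2$ has modulus at most $(2/\delta)^{2q}(1+\delta/2)^{-|t|}$. Taking for $U$ the truncated Fourier series of $Y/|B|^2$ yields
$$J_{\rm W}(B)-J_{\rm U}(B)\le\|y\|_1^2\,(4/\delta)^{4q+2}(1+\delta/2)^{-2P}. \tag{9}$$

### B. Proof of Proposition 1

Let $h=2^{-c_3L}$ with $c_3$ large, and let $\Delta=h^9/2$. Define $V$ by (4) for the functional $h^9p(g/h)$. The weights of this functional have total norm at most $5\cdot2^Lh^5$. Put
$$\hat J(B)=\langle(1+\kappa V_*+V)|E|^2\rangle .$$

If the problem is positive with witness $g$, then Lemma 1 with $\eta=0$ gives
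$$\hat J(B_{hg})=2+2\kappa h^{10}\langle g^{10}\rangle+2h^9p(g)\le2+2.1h^9 .$$

Suppose the problem is negative. If $\eta\le q^{-c}$, Lemmas 1 and 2 give
$$\hat J(B)\ge2+\eta^2/2+4h^9-5q^c2^Lh^5\eta\ge2+3.9h^9 .$$
If $\eta>q^{-c}$, the same bound follows from $\hat J\ge2+\eta^2/2-\|V\|_\infty(2+\eta^2)$.

Truncating the binomial series of the square root, and rounding, gives a cosine polynomial $Z$ with
$$Z^2=(1+\kappa V_*+V)(1+O(h^{10})).$$
It has degree $O(mL)$ and dyadic coefficients of $O(L)$ bits. Let $y$ be the coefficient sequence of $(1-z^{2M})Z$, padded on each side with at least $P$ zeros. Then $J_{\rm W}=(1+O(h^{10}))\hat J$. This proves the claim in the positive case. It also shows, by Lemma 2, that $J_{\rm W}(B)\ge2+q^{-c_2}/2$ whenever $\|B-1\|_\infty\ge1/2$.

For the negative case, take $\delta=q^{-c_2-2}$ and $\lambda=1-\delta$. Choose $P=\operatorname{poly}(m,L)$ so that the right-hand side of (9) is at most $h^{10}$. We use the fact that the maximum modulus of a polynomial of degree $q$ grows by at most a factor $\lambda^{-q}$ when the radius is multiplied by $1/\lambda$.

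If $\|B-1\|_\infty<3/4$, then $B$ has no zeros in $|z|\le1/\lambda$. Thus (9) applies, and $J_{\rm U}(B)\ge2+3.5h^9$. Otherwise $\|B_\lambda-1\|_\infty\ge1/2$, and (8) and (9) give
$$J_{\rm U}(B)\ge(1-q\delta)(2+q^{-c_2}/2-h^{10})\ge2+3.5h^9 . \qquad∎$$

## IV. Binary equations as quartic problems

We now encode binary equations whose matrix is the sum of a band matrix and a Cauchy matrix with scaled columns. The band part suffices for Theorem 1.

### A. Cell systems

Let $Q$ be a sufficiently large integer and let $k\le2^Q$. Put
$$r=\lceil Q\log^2Q\rceil,\qquad N=4Q^3r^4,\qquad m=2kN .$$
We regard $\mathcal C_m$ as the polynomials of degree at most $m$ in $\xi=m\cos\omega$. Let $T(\xi)=\cos(m+1)\omega$, and call its zeros *nodes*. In $[0,m/2]$, consecutive nodes are between 2 and 4 apart.

Divide $[0,m/2]$ into $k$ *cells* of length $N$, and each cell into slots of length $2r^4$. A cell holds at most $Q^3$ *bits* and at most $Q$ *sensors*, each at the center of its own slot. Bit $i$ occupies a block of $r$ consecutive nodes, with first node $\xi_i$ and convex hull $I_i$. Sensor $a$ is a point $\xi_a$ with $|T(\xi_a)|=1$. Objects in different slots are at least $r^4$ apart.

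A *cell system* is a function of the bits $s_i\in\{0,1\}$ of the form
$$\Phi(s)=\sum_a\lambda_a\big(f_a(s)-e_a\big)^2,\qquad f_a(s)=\sum_is_i\Big(A_{ai}+\frac{\mu_i}{\xi_a-\xi_i}\Big).$$
The data $A_{ai},\mu_i,e_a$ and $\lambda_a\ge0$ are rational numbers of $O(Q)$ bits and modulus at most $2^Q$. We require $A_{ai}=0$ unless $a$ and $i$ lie in the same cell or in adjacent cells.

**Proposition 2.** *From a cell system one can construct, in time $\operatorname{poly}(m)$, a quartic problem of size $(m,L)$ with $L=O(Q\log^3Q)$. It is positive if $\min\Phi\le1/4$ and negative if $\min\Phi\ge4$.*

### B. Proof of Proposition 2

The symbol $\lesssim$ hides factors $2^{O(Q\log Q)}=2^{o(r)}$. These include fixed powers of $m$ and of $N^Q$.

Call a sensor *near* bit $i$ if their cell numbers differ by at most four. There are at most $9Q$ near sensors, and all other sensors are at distance at least $4N$ from $I_i$. Let $Z_i$ be the monic polynomial whose zeros are the near sensors, and $D_i$ the monic polynomial whose zeros are the nodes of block $i$. Let $P_i$ be the Lagrange interpolant of the values $A_{ai}D_i(\xi_a)$ at the near sensors. With $\tau=(3N)^{-r}$, define
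$$G_i=T\cdot\Big(\frac{Z_i+\tau P_i}{D_i}+\frac{\tau\mu_i}{\xi-\xi_i}\Big),\qquad g_s=\sum_is_iG_i,\qquad H=\sum_iG_i .$$
Each $G_i$ belongs to $\mathcal C_m$ and vanishes at all nodes outside its block.

The interpolated values are at most $2^Q(2N)^r$ in modulus. At distance $t$ from $I_i$ we therefore have
$$|Z_i|\le(t+5N)^{9Q},\qquad|\tau P_i|\lesssim(2/3)^r(t+5N)^{9Q},\qquad|D_i|\ge t^r .$$
The function $(t+5N)^{9Q}t^{-r}$ is decreasing. We draw three consequences.

First, $G_i(\xi_a)/(\tau T(\xi_a))$ equals the coefficient of $s_i$ in $f_a$ if $a$ is near $i$. For the other sensors the difference is $\lesssim(4N)^{-r}/\tau$. Hence
$$\Big|\frac{g_s(\xi_a)}{\tau T(\xi_a)}-f_a(s)\Big|\lesssim(3/4)^r . \tag{10}$$

Second, $\|G_i\|_\infty\lesssim1$. To see this close to the block, cancel the nearest factor of $D_i$ against $T$ by Markov's inequality; the other factors are at least one. Moreover $|G_i|\lesssim(r^4/2)^{-r}$ at distance at least $r^4/2$ from $I_i$. Since $g_s(H-g_s)$ is a sum of products $G_iG_l$ with $i\ne l$,
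$$\|g_s(g_s-H)\|_\infty\lesssim(r^4/2)^{-r}. \tag{11}$$

Third, on $I_i$ we have $|Z_i|\ge1$, while $\tau P_i$ and $\tau\mu_iD_i/(\xi-\xi_i)$ are $o(1)$. Also $|T|$ is at least $2/\pi$ times the distance to the nearest node, and every factor of $D_i$ is at most $4r$. Thus $|G_i|\ge(4r)^{-r}$, and
$$|H|\ge\tfrac12(4r)^{-r}\quad\text{on } I_i. \tag{12}$$

Now define
$$p(g)=N^{8r}\sum_{\text{nodes}}g^2(g-H)^2+r^{6r}\langle g^2(g-H)^2\rangle+\sum_a\lambda_a\Big(\frac{g(\xi_a)}{\tau T(\xi_a)}-e_a\Big)^2 .$$
Point evaluation on $\mathcal C_{4m}$ is integration against a Dirichlet kernel. So $p$ is a quartic problem with $L=O(r\log N)$.

Suppose $\Phi(s)\le1/4$. At $g_s$ the first term of $p$ is zero. The second is $o(1)$ by (11), and the third is at most $1/4+o(1)$ by (10). The problem is therefore positive.

Conversely, suppose $p(g)<2$. By (1), the second term gives $\|g(g-H)\|_\infty\lesssim r^{-3r}$. By (12), $|g(g-H)|<H^2/4$ on each $I_i$, so $g/H$ never equals $1/2$ there. Put $s_i=1$ if $g/H>1/2$ on $I_i$, and $s_i=0$ otherwise. At every node the first term of $p$ now gives
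$$|g-g_s|=\min\{|g|,|g-H|\}\le2N^{-2r}.$$
Interpolation at the Chebyshev nodes yields $\|g-g_s\|_\infty\lesssim N^{-2r}$. Together with (10), this shows that $\Phi(s)^{1/2}\le\sqrt2+o(1)<2$. ∎

### C. Proof of Theorem 1

Given a 3-SAT formula, take a single cell, with $Q$ proportional to the length of the formula and all $\mu_i=0$. Use one bit per variable and two slack bits per clause. Each clause gets a sensor of weight 4 for the equation stating that its three literals and two slack bits sum to 3. Then $\min\Phi=0$ if the formula is satisfiable, and $\min\Phi\ge4$ otherwise.

Here $m$ and $L$ are polynomial in $Q$. Propositions 1 and 2 with $n=n_0$, together with (6), give a polynomial reduction for $J_{\rm W}$, $J_{\rm C}$, and $J_{\rm U}$. Multiply the record by a power of two that makes it integral and makes the gap larger than $3q$. By (7), the reduction then also applies to $\mathcal L_1$. ∎

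## V. Storing bits in the Cauchy kernel

The band part of a cell system can pass about $Q^2$ bits from one cell to the next, in $Q$ equations of $Q$ bits. We show that the Cauchy part can carry a comparable amount at each of about $Q$ length scales, up to logarithmic factors. The mechanism resembles a delay-line memory: groups of registers are kept in transit, and only one group is handled at a time.

Let $u$ be a sufficiently large even integer. With logarithms to base two, put
$$\nu=\lceil\log^2u\rceil,\qquad\rho=4\nu^2u,\qquad\beta=\lceil6\rho\log u\rceil,\qquad\Gamma=u\rho/8 .$$

### A. Programs

A *program* acts on binary registers with arbitrary initial contents. A *word* is a list of $2\beta+1$ registers, interpreted in two's complement as a multiple of $2^{-\beta}$ in $[-2^\beta,2^\beta)$. The steps of the program are located at distinct points of a grid $\delta\mathbf Z\cap(0,1]$, with $1/\delta$ an integer. They are executed from left to right, and there are four kinds.

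- A *reset* gives one register an arbitrary new value.
- A *test* requires a clause on at most three registers to be true.
- An *emit* step places a charge at its location, equal to a specified word.
- A *read* step compares a specified word with the field at its location.

A *run* is a choice of initial contents and reset values that passes all tests. Its *field* is $f(t)=\sum_j\chi_j/(t-t_j)$, where $\chi_j$ is the charge at $t_j$. The sum includes both earlier and later emit steps. The *error* of a run is the largest absolute difference between word and field at a read step, or zero if there are no read steps.

A reset followed by tests implements a Boolean gate. Programs can therefore copy registers and perform fixed-point arithmetic with built-in constants.

### B. Removing registers

**Lemma 3.** *Let $\Pi$ be a program with at least $\nu\Gamma$ registers and grid spacing $\delta\ge2^{2\nu^3-\rho/8}$. One can construct a program $\Pi'$, in time polynomial in its size, with at least $\Gamma$ fewer registers and grid spacing at least $2^{-2\nu^3}\delta$, such that:*

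1. *if $\Pi$ has a run with error at most $\epsilon$ and charges bounded by $2^{\beta/2}$, then $\Pi'$ has a run with error at most $\epsilon+2^{-\rho}$ and the same bound on the charges;*
2. *if $\Pi'$ has a run with error $\epsilon\le1$, then $\Pi$ has a run with error at most $\epsilon+2^{-\rho}$.*

*Proof.* Choose $\nu$ disjoint groups of $\Gamma$ registers. We view the contents of a group as $u/2$ integers $M_l\in[0,2^{\rho/4})$.

*Layout.* Divide $[0,1]$ into *periods* of length $\ell=2^{-\nu^3}\delta$. Each period contains $D=\nu(u+\rho)+1\le u^2$ points with spacing $\ell/D$, starting at its left endpoint. The points other than this endpoint form $\nu$ consecutive *windows*, one for each group. A window consists of $u$ *read ports* followed by $\rho$ *emit ports*. The steps of $\Pi$, which we call *old*, lie at multiples of $\ell$. All the grids in this proof have at most $2^{\rho/8}$ points.

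*Receiving.* Fix a window, and let $t_*$ be the nearest point of $\delta\mathbf Z$. Every old charge not at $t_*$ is at distance at least $\delta/3$ from the window. On the window, the field of these charges differs from its Taylor polynomial of degree $u/2-2$ by at most
$$O(2^\beta\delta^{-2})\,(3\ell/\delta)^{u/2-1}\le2^{-\rho}.$$
The vector of values of the old field at the $u$ read ports is therefore within $2^{-\rho}$, in each entry, of the span of
$$1/(t-t_*),\ 1,\ t,\ \dots,\ t^{u/2-2}.$$
Choose orthonormal vectors $o_1,\dots,o_{u/2}\in\mathbf R^u$ orthogonal to this span. They depend on the window but not on the run.

Suppose that the $u$ readings are each within 2 of the old field plus the corresponding entry of
$$10u\sum_lM_lo_l. \tag{13}$$
Then $M_l$ is recovered by taking the inner product with $o_l/(10u)$ and rounding to the nearest integer.

*Transmitting.* For a window that is not in the last period, let $\varphi=P/S$, where $S$ is the monic polynomial whose zeros are its emit ports. The numerator $P$ is the interpolant of least degree for the following conditions:

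- at the read ports of the same group in the next period, $\varphi$ takes the values (13);
- at all other read ports and multiples of $\ell$ within distance $4\ell$ of the window, $\varphi$ vanishes.

There are at most $20\nu u<\rho$ conditions. So $\varphi$ is the field of charges equal to its residues, and these are linear in the $M_l$.

The values (13) are at most $10u^22^{\rho/4}$ in modulus, and $|S|\le\ell^\rho$ at the points where they are prescribed. Also $(9D)^{20\nu u}=2^{o(\rho)}$. Lagrange's formula now bounds the residues by
$$2^{\rho/4+o(\rho)}D^\rho\le2^{\beta/2-1}.$$
At distance at least $4\ell$ from the window it gives $|\varphi|\le2^{\rho/4+o(\rho)}4^{-\rho}$.

Sum these bounds over all windows, and round the charges to words. At each read port, the total field of the new charges is within $2^{-\rho}$ of the value prescribed by the preceding window of the same group. At each multiple of $\ell$ it is at most $2^{-\rho}$ in modulus. Both statements hold whatever integers the windows transmit.

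*Simulation.* The program $\Pi'$ replaces the $\nu$ groups by one buffer of $\Gamma$ registers. In each window it resets $u$ words, compares them with the field at the read ports, and decodes them into the buffer. In the first period it simply resets the buffer instead. It later computes the charges from the buffer and emits them one at a time.

If an old step is located at the end of the current period, one more action is taken between decoding and emitting. If that step resets a register of the present group, the reset is applied to the buffer. If it has operands in the present group, they are copied to $2\beta+1$ spare registers. Old tests, reads, and emits are performed at their original locations, using these copies. Resets of the remaining registers are unchanged.

The buffer, readings, copies, and arithmetic workspace use
$$O(u\beta)=O(\Gamma\log u)\le(\nu-1)\Gamma$$
registers. Only $\operatorname{poly}(u)$ steps are needed between consecutive points of the layout. Refining its grid by a factor $2^\nu$ makes room for them. The total refinement factor is $2^{\nu^3}D2^\nu\le2^{2\nu^3}$.

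For assertion 1, transmit the contents that the groups have in the given run, and let each new reading be the rounded true field. The field is at most $2^{\beta/2+\rho/4}$, so it fits in a word. Every decoding is correct, and the field at the old read steps changes by at most $2^{-\rho}$.

For assertion 2, the tests force each window to transmit the contents of its buffer. A reading error of at most one then guarantees correct decoding. Each group thus keeps its contents between windows, and the simulated steps form a run of $\Pi$. Its error is at most $\epsilon+2^{-\rho}$. ∎

### C. Proof of Theorem 2

Take a 3-SAT formula with at most $u^3$ variables, and hence $O(u^9)$ distinct clauses. It is a program with $u^3$ registers and one test per clause. Apply Lemma 3 until fewer than $\nu\Gamma$ registers remain. This takes at most $u^3/\Gamma=2u/\nu^2$ rounds. Throughout, $\log(1/\delta)\le4\nu u+O(\log u)=o(\rho)$, so the hypothesis of the lemma continues to hold.

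If the formula is satisfiable, the final program has a run with error at most $2^{-\rho/2}$. Otherwise every run has error greater than $1/2$.

We convert this program to a cell system with $Q=20\nu^3u$ and $k=2^{Q/10}$. Note that $\beta=o(Q)$. A step at location $t$ is assigned to cell $\lceil tk\rceil$; distinct steps receive distinct cells. Every cell holds a copy of the registers and two slack bits.

*Charges.* For the bits of an emitted word, let $\mu_i$ be $kN$ times the signed place value. All other $\mu_i$ are zero.

*Reads.* A read step gets a sensor with $\lambda_a=100$ and $e_a=0$, whose coefficients $A_{ai}$ subtract the specified word. In the coordinate $\xi/(kN)$, charges and sensors are within $1/k$ of their locations in the program. So $f_a$ equals the field minus the word, up to an error $2^{o(Q)}/k$.

*Boolean rules.* Every register must have the same value as in the preceding cell, unless it is reset in the present one. We pack up to $Q/4$ such equalities into one equation $\sum_l2^l(s_l-s_l')=0$. A test becomes an equation with two slack bits, as in Section IV-C. This gives $O(\nu\Gamma/Q)=O(u)$ integer equations per cell. Each is multiplied by $2^{Q/2}$ and assigned to a sensor of weight $9\cdot2^{-Q}$. The Cauchy term at any sensor is at most $\sum_i|\mu_i|\le2^{Q/8}$. A violated equation therefore contributes at least 4 to $\Phi$, while all satisfied equations together contribute $o(1)$.

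There are at most $2^{\rho/8}$ read steps. It follows that $\min\Phi=o(1)$ for a satisfiable formula, and $\min\Phi\ge4$ otherwise. Proposition 2 gives a quartic problem with $L=O(u\log^9u)$. Apply Proposition 1 with
$$n=\max\{n_0,\lceil(q/\Delta)^{2/\gamma}\rceil\}=2^{\Theta(L)} .$$
Then $q\le n^\gamma$. Scaling the record to integers of $O(\log n)$ bits changes each criterion in Theorem 2 by a constant, so we may keep the present normalization.

Let $B$ be the output of the supposed algorithm. If the formula is satisfiable, then (6), (7), and Proposition 1 give, for each of the four criteria,
$$n\log J_{\rm U}(B)\le J(B)\le n\log(2+5\Delta)+3q+n^{1-\gamma}<n\log(2+7\Delta).$$
If it is not, then $J_{\rm U}(B)\ge2+7\Delta$. One rational linear system, for evaluating $J_{\rm U}(B)$, therefore decides satisfiability. The total time is $\exp(O(L^{3-\gamma}))=2^{o(u^3)}$, which contradicts ETH. ∎

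In the proofs of both theorems, the model for a satisfiable formula has $\|B-1\|_\infty\le1/2$, and the lower bound for an unsatisfiable formula holds on all of $\mathcal B_q$. This justifies the statement about subsets in the Introduction.

## VI. Conclusion

The two Itakura–Saito projections on the cone of nonnegative trigonometric polynomials have very different complexities. One is a convex problem with Toeplitz structure. The other is NP-hard, and under ETH its worst-case complexity at inverse polynomial accuracy is $\exp(\log^{3+o(1)}n)$.

For the exact likelihood with unknown variance we proved the ETH lower bound, but neither NP-hardness nor a matching upper bound. Our records are adversarial and the model order grows with the input, so the results do not address data drawn from an MA model of fixed order.

## Appendix

We prove the upper bound for $J_{\rm W}$ stated in the Introduction. The method is dynamic programming with a trimmed state space, in the style of [19]. Let $0<\epsilon<1$, let $\delta$ be a small constant times $\epsilon/q$, and put $\ell=\log(1/\delta)$.

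*Discretization.* Replace $B$ by $B_{1-\delta}$, and round the real and imaginary parts of its inverse zeros toward zero, to multiples of $\delta^2$. By (8), and because each rounding changes $\log|B|$ by $O(\delta)$, this increases $J_{\rm W}$ by a factor at most $e^{O(q\delta)}$. It thus suffices to consider products from a dictionary of $O(\delta^{-4})$ real factors $1-az$ and $(1-az)(1-\bar az)$, with $|a|\le1-\delta$. Order the dictionary by $\arg a\in[0,\pi]$.

*Signatures.* Cut the dictionary at an entry with angle $\alpha$. Write $\log|B|^2=f_1+f_2$ for the contributions of the prefix and the suffix. The complex singularities of $f_1$ are at distance at least $\max\{\omega-\alpha,\delta\}$ from each $\omega\in[\alpha,\pi]$.

Split $[\alpha,\pi]$ into $O(\ell)$ intervals, each shorter than a quarter of this distance. On each interval, the values of $f_1$ at $O(\ell)$ Chebyshev points, rounded to $O(\ell)$ bits, determine $f_1$ within $\delta^6$. These $O(\ell^3)$ bits are the *signature* of the prefix. In the same way, $f_2$ on $[0,\alpha]$ has a signature, which defines a piecewise polynomial approximation $\hat f_2$.

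*Recursion.* Maintain a list of prefixes of degree at most $q$. At each dictionary entry, extend every prefix by every admissible power of that factor. Then, for each degree, each prefix signature, and each possible suffix signature, keep one prefix that minimizes
$$\int_0^\alpha|Y|^2e^{-f_1-\hat f_2}\,d\omega$$
within a factor $1+\delta^6$. These integrals can be evaluated in polynomial time by approximating the exponent with a step function.

For any fixed suffix, a discarded prefix can be replaced by a retained one of the same degree. The replacement increases the integrals of $|Y/B|^2$ over both $[0,\alpha]$ and $[\alpha,\pi]$ by a factor at most $e^{O(\delta^6)}$. After $O(\delta^{-4})$ steps, the best product in the list is within a factor $1+\epsilon$ of $\inf J_{\rm W}$. All lists have size $\exp(O(\ell^3))$, which gives the stated running time.
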